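\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\title{Gossip is quadratically faster in hyperbolic geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a gossip algorithm, neighboring nodes repeatedly replace their values by the midpoint. Bonnabel studied a Riemannian version as an instance of stochastic gradient descent, and asked how much faster it can be in a hyperbolic geometry. We answer this question for random initial values. When the values have spread $R$ and each node has effectively mixed $N$ of them, Euclidean gossip has error $R/\sqrt N$. We prove that on grids the error in hyperbolic space is at most $R/N+\sqrt{R/N}$, up to powers of $\log R$, and that this bound is sharp. The same law holds up to a factor $R^{o(1)}$ for isotropic data in every symmetric space of noncompact type, including the covariance matrices of determinant one with the Fisher metric. The exponent of $R$ in the time needed to reach a fixed accuracy is therefore halved. The main tool is an Efron--Stein inequality with arbitrarily large exponent, which fails in Euclidean space.
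\end{abstract}

\section{Introduction}

Gossip lets a network agree on a value through local exchanges only \cite{boyd}. Its weakness is that information spreads by diffusion. Picture sensors along a line, each holding a measurement with an independent error of size $R$. After $t$ exchanges per link, a sensor holds an average of about $\sqrt t$ measurements, so its error is about $Rt^{-1/4}$. Bringing the error down to $1$ takes a time of order $R^4$.

Bonnabel \cite{bonnabel} derived from Riemannian stochastic gradient descent a gossip algorithm for covariance matrices, in which the values move along geodesics of the Fisher metric. In his simulations it did particularly well when the initial values were far apart. His paper ends with the problem of understanding how much a hyperbolic geometry can speed up gossip.

Later analyses bound the contraction of the disagreement from an arbitrary initial state; see \cite{bj} for pairwise gossip and \cite{css,nu} for related consensus steps. Such bounds can at best match the Euclidean ones, because values placed on one geodesic behave as on the real line. For random data, the bounds of Sturm \cite{sturm} and Funano \cite{funano} on iterated geodesic averages also have the Euclidean order $R/\sqrt N$. A benefit of negative curvature is known for the exact Karcher mean of a sample. Pennec \cite{pennec} computed the reduction of its variance, and on certain singular spaces it sticks to the population mean \cite{hotz}. These are the closest precedents we know. They do not apply to gossip, which does not compute the Karcher mean.

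We prove that negative curvature gives gossip a polynomial speed-up, and we determine its exponent. On a grid of dimension $D$, let $N$ be the effective number of values mixed at a node, which is about $t^{D/2}$ until the network is exhausted. The Euclidean error $R/\sqrt N$ is replaced by
\begin{equation}\label{law}
e(R,N)=\frac RN+\sqrt{\frac RN}.
\end{equation}
For the sensors on a long line, the time drops from $R^4$ to $R^{2+o(1)}$, with no change to the algorithm.

Section \ref{setting} describes the algorithm and explains the mechanism on a tree. Section \ref{results} contains five theorems. The first two hold on arbitrary networks, in hyperbolic space and in symmetric spaces respectively. They show that, up to an additive term, the error is governed by the largest averaging weight instead of the Euclidean norm of the weights. The next two establish \eqref{law} on grids at every accuracy. The fifth shows that \eqref{law} is sharp, and that no Hadamard manifold allows a better than quadratic gain uniformly over the data. Section \ref{examples} applies the results to two algorithms of \cite{bonnabel}. The appendices collect probabilistic estimates and geometric background.

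\section{Gossip on Riemannian manifolds}\label{setting}

\subsection{Standard gossip in $\RR^n$}

Each of $m$ nodes holds a value $W_i(t)$, with $W_i(0)=X_i$. In an update, a node moves its value a fraction $\gamma\in[0,1]$ of the way towards the value of another node, or two nodes move towards each other in this way. A \emph{schedule} specifies the times, nodes and fractions of the updates. It is always independent of the data $X_j$. In $\RR^n$ the algorithm is linear:
$$W_i(t)=\sum_jP_{s,t}(i,j)W_j(s),\qquad s\le t,$$
where the stochastic matrix $P_{s,t}$ depends only on the schedule between $s$ and $t$. For a fixed schedule and independent centered data of norm $R$,
\begin{equation}\label{euclid}
\EE\abs{W_i(t)}^2=R^2\sum_jP_{0,t}(i,j)^2.
\end{equation}

By \emph{gossip on a grid} we mean the following random schedule, also called the averaging process \cite{al}. The network is a box or a torus of side $\ell\ge3$ in dimension $D$, so that $m=\ell^D$. The edges carry independent Poisson clocks of rate $1$. When a clock rings, both endpoints move to the midpoint. We write $\dist$ for the sup-norm distance between nodes, and set
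$$N_t=\min\{m,(1+t)^{D/2}\}.$$
The following estimates are proved in Appendix A.

\begin{lem}\label{grid}
For gossip on a grid, with constants $c,C>0$ depending only on $D$:
\begin{enumerate}
\item[(a)] $\EE\sum_kP_{s,t}(i,k)^q\le(Cq^{D/2}/N_{t-s})^{q-1}$ for all $q\ge2$.
\item[(b)] $\EE P_{0,t}$ is the transition matrix of the random walk that crosses each edge at rate $1/2$. This walk reaches distance $r$ from its starting point by time $t$ with probability at most $C\exp(-r/\sqrt{1+t})$.
\item[(c)] $\EE\sum_kP_{0,t}(i,k)^2\ge c/N_t$.
\end{enumerate}
\end{lem}

By \eqref{euclid}, the Euclidean error on a grid is thus of exact order $R/\sqrt{N_t}$.

\subsection{A motivating example}

Glue $m$ half-lines at a point $o$, and place $X_j$ on the $j$-th one, within distance $R$ of $o$. Let $\varphi_j$ equal the distance to $o$ on the $j$-th half-line, and $0$ elsewhere. This function is convex along geodesics. If the updates follow geodesics, it follows that $\varphi_j(W_i(t))\le RP_{0,t}(i,j)$. Since $W_i(t)$ lies on one of the half-lines,
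$$d(W_i(t),o)\le R\max_jP_{0,t}(i,j).$$
For $N$ equal weights this is $R/N$, whereas \eqref{euclid} gives $R/\sqrt N$. In Euclidean space, independent errors are orthogonal on average. In the tree, any two of them are opposite.

Two obstacles arise on a manifold. At small scales it is nearly Euclidean, so the mechanism must eventually stop. Moreover, a space such as that of covariance matrices contains flat planes, and does not resemble a tree at any scale.

\subsection{The algorithm on Hadamard manifolds}

Let $\MM$ be a Hadamard manifold, that is, a complete simply connected Riemannian manifold of nonpositive curvature. The update is now $x\leftarrow\exp_x(\gamma\exp_x^{-1}y)$, a gradient step for $\frac12d(\cdot,y)^2$. We keep the notation $P_{s,t}$ for the matrices that the same schedule produces in $\RR^n$. By induction on the updates, every geodesically convex function $\varphi$ satisfies
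\begin{equation}\label{jensen}
\varphi(W_i(t))\le\sum_kP_{s,t}(i,k)\,\varphi(W_k(s)).
\end{equation}
The distance is convex on $\MM\times\MM$. Hence two runs that share the schedule between $s$ and $t$ satisfy
\begin{equation}\label{lip}
d(W_i(t),W_i'(t))\le\sum_kP_{s,t}(i,k)\,d(W_k(s),W_k'(s)).
\end{equation}
The algorithm also commutes with isometries.

Fix a point $o\in\MM$, unknown to the nodes. Write $\abs x=d(x,o)$ and $\log_o=\exp_o^{-1}$. The map $\log_o$ is $1$-Lipschitz. \emph{Throughout, $\abs{X_j}\le R$ for all $j$, and $R\ge3$.} By \eqref{jensen}, all later values stay in the same ball. We write $\norm Z_q=(\EE\abs Z^q)^{1/q}$ for random numbers, vectors or points $Z$. Constants $c,C>0$ may change from line to line. They depend only on $\MM$, on $D$, and on the parameters $\Lambda,\beta,\eta$ introduced below.

\section{Convergence results}\label{results}

We use two assumptions, each saying that the data point in many directions.
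\begin{enumerate}
\item $\MM=\HH^n$ is hyperbolic space of curvature $-1$, with $n\ge2$. The data are $X_j=\exp_o(r_j\xi_j)$, where $r_j\ge0$ and the $\xi_j$ are unit vectors. For some $\Lambda,\beta>0$,
$$\PP\bigl(\angle(\xi_j,\xi_l)\le h\bigr)\le\Lambda h^\beta\qquad\text{for all }j\ne l\text{ and }h>0.$$
\item $\MM$ is a symmetric space of noncompact type. The $X_j$ are independent and \emph{isotropic}: the law of each is invariant under the stabilizer $G_o$ of $o$ in the identity component of the isometry group.
\end{enumerate}
Assumption 1 holds for independent directions with bounded densities, and requires no symmetry. Neither assumption requires identical laws. Under Assumption 2, $W_i(t)$ is isotropic given the schedule. Since $G_o$ fixes no nonzero tangent vector (Appendix B), this gives
\begin{equation}\label{centered}
\EE[\log_oW_i(t)\mid\text{schedule}]=0.
\end{equation}

\subsection{Arbitrary networks in hyperbolic space}

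\begin{thm}\label{thm1}
Under Assumption 1, for every fixed schedule and all $i,t$,
$$\norm{W_i(t)}_2\le R\max_jP_{0,t}(i,j)+C\log R.$$
\end{thm}

\begin{proof}
Write $W=W_i(t)$, $p_j=P_{0,t}(i,j)$ and $p_*=\max_jp_j$. Fix $\rho>0$, and suppose that $W=\exp_o(\abs Wv)$ with $\abs W>\rho$. The hyperplane orthogonal to this ray at $\exp_o(\rho v)$ bounds a half-space containing $o$. The distance $\varphi$ to that half-space is convex, with $\varphi(W)=\abs W-\rho$ and $\varphi(X_j)\le R$.

By Lobachevsky's formula for the angle of parallelism, a ray from $o$ meets the hyperplane only if its angle with $v$ is less than $2\arctan e^{-\rho}\le2e^{-\rho}$. Let $I=\{j:\angle(\xi_j,v)\le2e^{-\rho}\}$ and $S=\sum_{j\in I}p_j$. Inequality \eqref{jensen} holds for every realization and every convex function, so $\abs W\le\rho+RS$.

Any two directions indexed by $I$ make an angle of at most $4e^{-\rho}$. If $S\ge p_*$, it follows that
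$$(S-p_*)^2\le S^2-\sum_{j\in I}p_j^2\le U:=\sum_{j\ne l}p_jp_l\mathbf 1\{\angle(\xi_j,\xi_l)\le4e^{-\rho}\}.$$
Thus $\abs W\le Rp_*+\rho+R\sqrt U$ in all cases. Markov's inequality gives
$$\PP(\abs W>Rp_*+\rho+1)\le R^2\,\EE U\le\Lambda R^2(4e^{-\rho})^\beta.$$
Integrating this tail bound proves the theorem.
\end{proof}

\subsection{Arbitrary networks in symmetric spaces}

General symmetric spaces have no such half-spaces, and we use a different argument.

\begin{thm}\label{thm2}
Under Assumption 2, for every fixed schedule and all $i,t$,
$$\norm{W_i(t)}_2\le C\Bigl(R\max_jP_{0,t}(i,j)+\sqrt{R\log R}\Bigr).$$
\end{thm}

The theorem follows from a general inequality. If $F$ is a function of independent variables $\omega_1,\dots,\omega_N$, let $F^j$ be its value when $\omega_j$ is replaced by an independent copy.

\begin{prop}\label{es}
Let $\MM$ be a symmetric space of noncompact type. Let $W=W(\omega_1,\dots,\omega_N)$ be a random point of $\MM$ with isotropic law. For every $q\ge2$,
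\begin{equation}\label{curved}
\norm W_q\le C\Bigl(\sum_{j=1}^N\EE\,d(W,W^j)^q\Bigr)^{1/q}+CqN.
\end{equation}
\end{prop}

For $q=2$ this has the form of the Efron--Stein inequality. For $q>2$ it is false in $\RR^n$: take the mean of $N$ independent points on a sphere of radius $R$, let $R\to\infty$, and then let $N\to\infty$. We first prove that it does hold for real functions of very small support.

\begin{lem}\label{small}
Let $u=u(\omega_1,\dots,\omega_N)\ge0$ be bounded, and let $\tau=2^{-q-1}$. If $\PP(u>0)\le\tau^N/2$, then
$$\EE u^q\le2^{q+2}\sum_j\EE\abs{u-u^j}^q.$$
\end{lem}

\begin{proof}
We may assume that $v=u^q$ has mean $1$. Let $\nu$ be the probability measure with density $v$, and let $v_j$ be the average of $v$ over $\omega_j$. Put $A_j=\{v_j\le\tau v\}$.

Draw $z^0$ from $\nu$. For $j=1,\dots,N$ in turn, obtain $z^j$ from $z^{j-1}$ by redrawing coordinate $j$ from its conditional law under $\nu$. Each $z^j$ has law $\nu$. Given $z^0$, the vector $z^N$ determines the whole sequence, and its density with respect to the product measure is
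$$\prod_{j=1}^N\frac{v(z^j)}{v_j(z^j)}.$$
This density vanishes unless $u(z^N)>0$. It is at most $\tau^{-N}$ on the event that $z^j\notin A_j$ for every $j$. That event therefore has probability at most $1/2$, and the union bound gives $\sum_j\nu(A_j)\ge1/2$.

At a point of $A_j$ where $u>0$, Markov's inequality shows that $u^j\le u/2$ with conditional probability at least $1/2$. Hence $\EE\abs{u-u^j}^q\ge\tau\,\nu(A_j)$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{es}]
We use two facts from Appendix B.
\begin{itemize}
\item[(G1)] There is $a\in(0,1)$ with the following property. If $r\ge1/a$, an isotropic point falls in any given Borel subset of $\{\abs x\ge r\}$ of diameter at most $ar$ with probability at most $e^{-ar}$.
\item[(G2)] There are $c_0,D_0\ge1$ with the following property. For every $s>0$, $\MM$ has a cover by sets of diameter at most $c_0s$, such that every set of diameter at most $s$ meets at most $D_0$ of them.
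\end{itemize}
Covers of this kind were used by Naor and Silberman \cite{ns} to transfer Poincar\'e inequalities from $\RR$ to metric spaces.

Let $b=a/(2c_0+2)$ and $r_0=6qN/a$. For each $r\in\{r_0,2r_0,4r_0,\dots\}$, take the cover (G2) with $s=br$, and intersect its members with the annulus $\{r\le\abs x<2r\}$. To each nonempty set $U$ obtained in this way, attach the $1$-Lipschitz function
$$u_U(x)=\max\{0,\ br/2-d(x,U)\}.$$
The set $\{u_U>0\}$ has diameter at most $ar/2$ and lies in $\{r/2\le\abs x<4r\}$. By (G1),
$$\PP(u_U(W)>0)\le e^{-3qN}\le2^{-(q+1)N-1},$$
so Lemma \ref{small} applies to $u_U(W)$.

At any point, at most $3D_0$ of these functions are positive. Consequently
$$\sum_U\abs{u_U(x)-u_U(y)}^q\le6D_0\,d(x,y)^q.$$
If $\abs x\ge r_0$, one of the functions is at least $b\abs x/4$ at $x$. Summing Lemma \ref{small} over $U$ gives
$$(b/4)^q\,\EE\bigl[\abs W^q\mathbf 1\{\abs W\ge r_0\}\bigr]\le2^{q+2}\cdot6D_0\sum_j\EE\,d(W,W^j)^q,$$
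which implies \eqref{curved}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $p_*=\max_jP_{0,t}(i,j)$ and $N=\lfloor\min\{1/p_*,\sqrt{R/\log R}\}\rfloor\ge1$. Group the nodes greedily into at most $N+1$ blocks, each of total weight at most $2/N$. By \eqref{lip}, redrawing the data of one block moves $W_i(t)$ by at most $4R/N$. Apply Proposition \ref{es} to the blocks, with $q=2+\log N$. It gives $\norm{W_i(t)}_2\le CR/N+CN\log R$, as required.
\end{proof}

\subsection{Convergence on grids}

On a grid, locality lets us apply Proposition \ref{es} at several scales in succession, and then pass below the scale of the curvature.

\begin{thm}\label{thm3}
Consider gossip on a grid under Assumption 2. For every $\eta>0$ there is $C$ such that, for all $i,t$ and all $q\ge2$,
$$\norm{W_i(t)}_q\le Cq^CR^\eta\,e(R,N_t).$$
\end{thm}

Taking $q=2+\log m$ bounds the expected diameter of the whole configuration by $C(\log m)^CR^\eta e(R,N_t)$.

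The next lemma says that, after time $s$, a box of side about $\sqrt s$ acts like a single independent input. In its applications, $\Delta_{k,B}$ is the effect at node $k$ and time $s$ of redrawing the box $B$.

\begin{lem}\label{blocks}
Let $t\ge2s\ge0$, $q\ge2$, $0<\delta\le R$ and $L=1+\log(R/\delta)$. Partition the grid into boxes $B$ of side $\rho=\lceil qL\sqrt{1+s}\rceil$, the last box in each direction being possibly shorter. Let $\Delta_{k,B}\ge0$ be random variables, jointly independent of the clocks after time $s$, with
\begin{equation}\label{local}
\norm{\Delta_{k,B}}_q\le C\min\Bigl\{\delta,\ R\exp\Bigl(-\frac{\dist(k,B)}{q\sqrt{1+s}}\Bigr)\Bigr\}.
\end{equation}
Let $a_B$ be the $L^q$ norm of $\sum_kP_{s,t}(i,k)\Delta_{k,B}$, conditionally on the clocks after $s$. Then, for $r\in\{2,q\}$,
\begin{equation}\label{schur}
\Bigl\|\Bigl(\sum_Ba_B^r\Bigr)^{1/r}\Bigr\|_q\le C\delta(qL)^{2D}(N_s/N_t)^{1-1/r}.
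\end{equation}
Suppose further that $F\in T_o\MM$ is a function of the data and the clocks, with mean zero given the clocks. If the data are independent, and redrawing those in $B$ changes $F$ by at most $\sum_kP_{s,t}(i,k)\Delta_{k,B}$, then
\begin{equation}\label{average}
\norm F_q\le C\delta(qL)^{3D}\sqrt{N_s/N_t}.
\end{equation}
\end{lem}

\begin{proof}
For $y\ge0$ we have $\min\{\delta,Re^{-y}\}\le\delta^{1-1/L}(Re^{-y})^{1/L}\le3\delta e^{-y/L}$. Put $p_k=P_{s,t}(i,k)$ and $w(k,B)=e^{-\dist(k,B)/\rho}$. Minkowski's inequality gives $a_B\le C\delta\sum_kw(k,B)p_k$. Moreover,
$$\sum_Bw(k,B)\le C,\qquad\sum_kw(k,B)\le C\min\{m,\rho^D\}\le C(qL)^DN_s.$$
By H\"older's inequality,
$$\Bigl(\sum_Ba_B^r\Bigr)^{1/r}\le C\delta\bigl((qL)^DN_s\bigr)^{1-1/r}\Bigl(\sum_kp_k^r\Bigr)^{1/r}.$$
Now use Lemma \ref{grid}(a) and $N_{t-s}\ge cN_t$. This proves \eqref{schur} for $r=q$. For $r=2$, use in addition $\sum p_k^2\le(\sum p_k^q)^{1/(q-1)}$ and Jensen's inequality. Finally, \eqref{average} follows from \eqref{schur} and the moment inequality \eqref{rio} of Appendix A, applied conditionally on the clocks after $s$.
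\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Assume first that $q\ge\log R$, and let $\delta_t=\max_k\norm{W_k(t)}_q$. By \eqref{jensen}, $\delta_t$ is nonincreasing.

Fix $t\ge2s$ and put $\delta=\max\{1,\delta_s\}$, so that $L\le2q$ in Lemma \ref{blocks}. Let $W^B$ be the run in which the data in $B$ are redrawn, and set $\Delta_{k,B}=d(W_k(s),W_k^B(s))$. Then $\norm{\Delta_{k,B}}_q\le2\delta$. Also $\Delta_{k,B}\le2R\sum_{j\in B}P_{0,s}(k,j)$ by \eqref{lip}. The last sum lies in $[0,1]$, so Lemma \ref{grid}(b) gives \eqref{local}. By \eqref{lip} again,
$$d(W_i(t),W_i^B(t))\le\sum_kP_{s,t}(i,k)\Delta_{k,B}.$$

\emph{One change of scale.} Suppose $N_t\le R$. Merge into one block all boxes at distance more than $q\sqrt{1+t}\log R$ from $i$. By \eqref{lip} and Lemma \ref{grid}(b), redrawing this block moves $W_i(t)$ by at most $C$ in $L^q$. The number of blocks is now at most $C(\log R)^DN_t/N_s$.

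Apply Proposition \ref{es} to these blocks, conditionally on all clocks, and then take $L^q$ norms. Use \eqref{schur} with $r=q$, and note that $(N_t/N_s)^{1/q}\le R^{1/q}\le3$. We obtain
\begin{equation}\label{step}
\delta_t\le Cq^C\Bigl(\delta_s\frac{N_s}{N_t}+\frac{N_t}{N_s}\Bigr).
\end{equation}
This also holds for $s\le t\le2s$, since then $\delta_t\le\delta_s$ and $N_t\le CN_s$.

\emph{The case $N_t\le R$.} Let $J=\lceil1/\eta\rceil$ and $h=N_t^{1/J}\le R^\eta$. Choose $0=s_0\le\dots\le s_J=t$ with $N_{s_j}=h^j$. By \eqref{step}, $\delta_{s_{j+1}}\le Cq^C(\delta_{s_j}/h+h)$. Since $\delta_0\le R$ and $R/N_t\ge1$, iteration gives
\begin{equation}\label{first}
\delta_t\le(Cq^C)^J\bigl(R/N_t+Jh\bigr)\le Cq^{C}R^\eta\,R/N_t,
\end{equation}
where the last constants depend on $\eta$.

\emph{The case $N_t>R$.} Choose $s$ with $N_s=R$. By \eqref{first}, $\delta_s\le Cq^CR^\eta$. If $t\ge2s$, apply \eqref{average} to $F=\log_oW_i(t)$, which is centered by \eqref{centered}. This yields
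$$\delta_t\le Cq^CR^\eta\sqrt{R/N_t}.$$
If $t<2s$, the same bound follows from $\delta_t\le\delta_s$.

For $q<\log R$, use the bounds just proved with exponent $\log R$. This costs a factor $(\log R)^C\le C'R^\eta$. Replacing $\eta$ by $\eta/2$ completes the proof.
\end{proof}

\subsection{Convergence without symmetry}

In hyperbolic space, isotropy can be dropped and the factor $R^\eta$ becomes logarithmic. The nodes need no longer approach $o$, so the statement concerns their agreement.

\begin{thm}\label{thm4}
Consider gossip on a torus, with independent and identically distributed data satisfying Assumption 1. For every $t$ there is a deterministic point $\mu_t$ such that, for all $i$,
$$\norm{d(W_i(t),\mu_t)}_2\le C(\log R)^Ce(R,N_t).$$
\end{thm}

\begin{proof}
Enlarging $R$ if necessary, we may assume that it exceeds a suitable constant. The law of $W_i(t)$ does not depend on $i$. Let $\mu_t$ be its Karcher mean, the minimizer of $z\mapsto\EE\,d(W_i(t),z)^2$, and let $v_t$ be the minimum.

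If $N_t\le R$, Theorem \ref{thm1} and Lemma \ref{grid}(a), with $q=2+\log R$, give
\begin{equation}\label{early}
\sqrt{v_t}\le\norm{W_i(t)}_2\le C(\log R)^CR/N_t.
\end{equation}
It remains to treat $m>R$ and $t\ge s$, where $N_s=R$.

Let $g(u)=\sum_{l\sim k}\EE\,d(W_k(u),W_l(u))^2$, which does not depend on $k$. The midpoint $w$ of $x$ and $y$ satisfies $2d(w,z)^2\le d(x,z)^2+d(y,z)^2-\frac12d(x,y)^2$. Taking $z=\mu_u$ and summing over the updates gives
\begin{equation}\label{dissip}
v_t+\frac14\int_u^tg\le v_u,\qquad u\le t.
\end{equation}

Let $t\ge2s$. The vector $F=\exp_{\mu_t}^{-1}W_i(t)$ is centered and has variance $v_t$. By the Efron--Stein inequality, this is at most the sum of two contributions. The first comes from the data and the clocks before $s$, and the second from the clocks after $s$.

For the first, take the boxes of Lemma \ref{blocks} with $q=2$ and $\delta=\max\{1,\norm{W_i(s)}_2\}$. Assign each edge to the box of one of its endpoints. Redraw both the data of $B$ and the clocks of its edges before $s$, and let $\Delta_{k,B}$ be the resulting displacement of $W_k(s)$. Then $\norm{\Delta_{k,B}}_2\le2\delta$.

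To obtain the other bound in \eqref{local}, run a walk backwards from $(k,s)$ through the original clocks, crossing each ringing edge with probability $1/2$. Until it comes within distance $1$ of $B$, it meets only updates shared by the two runs. By convexity of the distance, $\Delta_{k,B}$ is at most $2R$ times the conditional probability that it comes this close. Lemma \ref{grid}(b) now gives \eqref{local}. By the Efron--Stein inequality over the boxes, \eqref{schur} and \eqref{early}, the first contribution is at most $C(\log R)^CR/N_t$.

For the second contribution, add a ring on the edge $\{k,l\}$ at time $u\in(s,t)$. By \eqref{lip}, this changes $F$ by at most
$$\tfrac12\bigl(P_{u,t}(i,k)+P_{u,t}(i,l)\bigr)\,d(W_k(u),W_l(u)).$$
The two factors are independent. The Poincar\'e inequality for Poisson processes (Appendix A) and Lemma \ref{grid}(a) therefore give
$$v_t\le\frac{C(\log R)^CR}{N_t}+C\int_s^t\frac{g(u)}{N_{t-u}}\,du.$$

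Let $T\ge4s$, and average this inequality over $t\in[T/2,T]$. The left side is at least $v_T$. By \eqref{dissip}, the part $u\le T/4$ of the integral contributes at most $Cv_s/N_T$. The rest contributes at most
$$\frac{Cv_{T/4}}T\int_0^T\frac{d\tau}{N_\tau}\le C\bigl(T^{-1/2}+m^{-1}\bigr)v_{T/4}.$$
Since $m>R$ and $T\ge s=R^{2/D}-1$, we obtain for large enough $R$
$$N_Tv_T\le C(\log R)^CR+\tfrac12N_{T/4}v_{T/4}.$$
For $T\in[s,4s]$, \eqref{early} and \eqref{dissip} give $N_Tv_T\le C(\log R)^CR$. By induction, a bound of this form holds for all $T\ge s$.
\end{proof}

\subsection{Optimality}

The bounds above are uniform over the laws of the data. We now show that, as uniform bounds, they have the right exponents. The difficult laws consist of rare outliers.

\begin{thm}\label{thm5}
Let $X_j=\exp_o(R\varepsilon_j\xi_j)$, where all variables are independent, $\varepsilon_j$ is Bernoulli with parameter $p$, and $\xi_j$ is uniform on the unit sphere of $T_o\MM$. Fix $i$ and $t$.
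\begin{enumerate}
\item[(a)] On any Hadamard manifold and for any schedule, let $\sigma^2=\EE\sum_jP_{0,t}(i,j)^2$. If $p=\sigma^2/16$, then $\norm{W_i(t)}_2\ge R\sigma^2/8$.
\item[(b)] For gossip on a grid in a symmetric space of noncompact type, there is $p$ such that $\norm{W_i(t)}_2\ge c(\log R)^{-C}e(R,N_t)$.
\end{enumerate}
\end{thm}

By \eqref{euclid}, $\sigma$ is the relative error of Euclidean gossip. Part (a) says that nonpositive curvature can at best square it.

\begin{proof}
Put $V_k(t)=\log_oW_k(t)$ and $Y(t)=P_{0,t}V(0)$. Then $\norm{Y_i(t)}_2=\sqrt p\,R\sigma$.

(a) Let $a_j=R\varepsilon_jP_{0,t}(i,j)$, and let $j_*$ maximize $a_j$. If all data except $X_{j_*}$ are replaced by $o$, the run stays on one geodesic and its output at $(i,t)$ is $\exp_o(a_{j_*}\xi_{j_*})$. By \eqref{lip}, $V_i(t)$ is within $\sum_{j\ne j_*}a_j$ of $a_{j_*}\xi_{j_*}$. So is $Y_i(t)$. Since $(\sum_{j\ne j_*}a_j)^2\le\sum_{j\ne l}a_ja_l$, we get
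\begin{equation}\label{sparse}
\norm{V_i(t)-Y_i(t)}_2\le2pR.
\end{equation}
Hence $\norm{W_i(t)}_2\ge\sqrt p\,R\sigma-2pR$, which proves (a).

(b) Let $Q=(2+\log R)^A$, where $A$ is a large constant. If $N_t<2^{D/2}RQ$, the claim follows from (a) and Lemma \ref{grid}(c). Otherwise, take $p=1/(RQ^2)$. We show that $V_i(t)$ stays close to its linear approximation $Y_i(t)$.

Define $t_0$ by $N_{t_0}=RQ$. Let $t_l=2^lt_0$ for $l\le J$, where $J\ge0$ is the largest index with $2^Jt_0\le\min\{t,\ell^2\}/2$. Put $t_{J+1}=t$. The numbers $n_l=N_{t_l}$ are within constant factors of $2^{lD/2}RQ$ for $0\le l\le J+1$. With $t_{-1}=0$ and $Z^l=V(t_l)-P_{t_{l-1},t_l}V(t_{l-1})$, we have
\begin{equation}\label{telescope}
V(t)-Y(t)=\sum_{l=0}^{J+1}P_{t_l,t}Z^l.
\end{equation}
We claim that, for all $k$ and $l$,
\begin{equation}\label{defect}
\norm{Z_k^l}_2\le\theta_l:=C\sqrt p\,R^{3/2}/n_l.
\end{equation}
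For $l=0$ this is \eqref{sparse}.

Let $l\ge1$ and $s=t_{l-1}$. For a unit vector $v$, let $z=\exp_o(-(R+1)v)$ and $\varphi=d(\cdot,z)-d(o,z)$. This convex function has gradient $v$ at $o$. On the ball $\{\abs x\le R\}$ its Hessian is bounded by a constant, because $d(\cdot,z)\ge1$ there and the curvature is bounded below. On that ball, therefore,
$$\langle v,\log_ox\rangle\le\varphi(x)\le\langle v,\log_ox\rangle+C\abs x^2.$$
Applying \eqref{jensen} and maximizing over $v$ gives
\begin{equation}\label{quadratic}
\abs{Z_k^l}\le C\sum_jP_{s,t_l}(k,j)\abs{W_j(s)}^2.
\end{equation}
Given the clocks, $V_j(s)$ is centered. Reveal the data one at a time. By \eqref{lip}, the martingale increment due to $X_h$ has norm at most $RP_{0,s}(j,h)(\varepsilon_h+p)$. Burkholder's inequality and Lemma \ref{grid}(a) yield
\begin{align*}
\EE\abs{W_j(s)}^4&\le CR^4\,\EE\Bigl[p^2\Bigl(\sum_hP_{0,s}(j,h)^2\Bigr)^2+p\sum_hP_{0,s}(j,h)^4\Bigr]\\
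&\le CR^4\Bigl(\frac{p^2}{N_s^2}+\frac p{N_s^3}\Bigr)\le\frac{CpR^3}{N_s^2}.
\end{align*}
Here we used $(\sum_hP^2)^2\le\sum_hP^3$, $pR\le1$ and $N_s\ge R$. Together with \eqref{quadratic} and $N_s\ge cn_l$, this proves \eqref{defect}.

Each $Z_k^l$ is centered given the clocks. By \eqref{lip}, redrawing the data in a box $B$ changes it by at most $4R\sum_{j\in B}P_{0,t_l}(k,j)$. For $l\le J$, we can thus apply \eqref{average} with $s=t_l$, $q=2$ and $\delta=\theta_l$. Indeed $\theta_l\le R$ for large $A$, and $L\le C\log n_l$. We get
$$\norm{(P_{t_l,t}Z^l)_i}_2\le C(\log n_l)^{3D}\sqrt{\frac R{n_l}}\cdot\frac{\sqrt p\,R}{\sqrt{N_t}}.$$
For $l=J+1$ this follows directly from \eqref{defect}. Summing in \eqref{telescope},
$$\norm{V_i(t)-Y_i(t)}_2\le C\,\frac{(\log(RQ))^{3D}}{\sqrt Q}\cdot\frac{\sqrt p\,R}{\sqrt{N_t}}.$$
By Lemma \ref{grid}(c), this is at most half of $\norm{Y_i(t)}_2$ once $A$ is large enough. Hence $\norm{W_i(t)}_2\ge c\sqrt p\,R/\sqrt{N_t}=cQ^{-1}\sqrt{R/N_t}$. Since $N_t\ge R$, this proves (b).
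\end{proof}

\section{Examples}\label{examples}

\subsection{Time to a given accuracy}

Let $T$ be the time after which the root mean square error is at most $\epsilon$ at every node, for all independent isotropic data of spread at most $R$. Suppose the grid is large enough for this accuracy to be reached before $N_t$ saturates. Theorems \ref{thm3} and \ref{thm5} determine $T$ up to a factor $R^{o(1)}$:
\begin{center}
\begin{tabular}{l|c|c}
 & $1\le\epsilon\le R$ & $\epsilon\le1$\\ \hline
Euclidean space & $(R/\epsilon)^{4/D}$ & $(R^2/\epsilon^2)^{2/D}$\\
Symmetric space of noncompact type & $(R/\epsilon)^{2/D}$ & $(R/\epsilon^2)^{2/D}$
\end{tabular}
\end{center}
In Euclidean space, the decay $Rt^{-D/2}$ is obtained by accelerated algorithms that use past iterates \cite{bbg}. Here plain midpoint averaging achieves it down to the scale of the curvature. A gain of $R^{2/D-o(1)}$ in time persists at all finer accuracies.

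The dependence on the curvature follows by rescaling. In curvature $-\kappa$, put $\zeta=\sqrt\kappa R$ and assume $\zeta\ge3$. On a torus, Theorems \ref{thm4} and \ref{thm5} show that the worst mean square error over independent, identically distributed isotropic data is
$$\frac{R^2}{N_t\min\{N_t,\zeta\}},$$
up to powers of $\log\zeta$. The same quantity $\zeta$ enters the damping of the step size in Theorem 3 of \cite{bonnabel}, and the lower bounds for geodesically convex optimization \cite{cb,cris}. It measures a cost in those results, and a gain in this one.

\subsection{Karcher means on the Poincar\'e disk}

Let $z_1,z_2,\dots$ be independent points with a common law, satisfying Assumption 1, and let $\mu$ be the Karcher mean of this law. The stochastic gradient algorithm for $\mu$ considered in \cite{bonnabel}, run with the undamped steps of \cite{sturm}, is
$$w_1=z_1,\qquad w_{t+1}=\exp_{w_t}\Bigl(\frac1{t+1}\exp_{w_t}^{-1}z_{t+1}\Bigr).$$
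Sturm's law of large numbers gives $\norm{d(w_t,\mu)}_2\le R/\sqrt t$. The algorithm is a schedule in which all weights equal $1/t$, so Theorem \ref{thm1} gives $\norm{w_t}_2\le R/t+C\log R$. Letting $t\to\infty$ shows that $\abs\mu\le C\log R$. Therefore
$$\norm{d(w_t,\mu)}_2\le R/t+C\log R.$$
An accuracy of order $\log R$ is reached after $R/\log R$ steps. The earlier bound requires the square of this number.

\subsection{Decentralized covariance estimation}

Consider the $n\times n$ positive definite matrices, $n\ge2$, with the Fisher metric. This space is the Riemannian product of a line, which records $\log\det W$, and of the symmetric space $SL(n)/SO(n)$, which records the shape $W/(\det W)^{1/n}$. The gossip algorithm of \cite{bonnabel} acts separately on the two factors.

Suppose the nodes hold independent estimates
$$X_j=\Sigma^{1/2}U_jS_jU_j^T\Sigma^{1/2}$$
of a covariance matrix $\Sigma$, where $S_j$ is positive diagonal and $U_j$ is an independent uniform rotation. Sample covariance matrices of at least $n$ centered Gaussian observations have this law. Conditionally on the $S_j$, the shapes are independent and isotropic about the shape of $\Sigma$. We may take $R=\max\{3,\sqrt n\max_j\log\operatorname{cond}(S_j)\}$.

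On the line network of \cite{bonnabel}, with equal rates, step $1/2$ and $1\le t\le m^2$, Theorem \ref{thm3} bounds the error in shape by
$$CR^\eta\bigl(R\,t^{-1/2}+\sqrt R\,t^{-1/4}\bigr).$$
Flat data of the same spread would give $Rt^{-1/4}$. The gain grows with the heterogeneity of the estimates. The log-determinants follow ordinary Euclidean gossip and gain nothing, which shows that flat factors must be excluded in Assumption 2. The simulations of \cite{bonnabel} use another benchmark, entrywise averaging of the matrices, which we do not analyze.

\section{Conclusion}

For initial values that point in many directions, negative curvature halves the exponent of the spread in the running time of gossip on grids. This is the best possible gain that is uniform over such data. It holds in hyperbolic space without symmetry assumptions, and in every symmetric space of noncompact type for isotropic data.

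Several questions remain. The law in Theorem \ref{thm5} depends on the time horizon, and a fixed law, such as the uniform law on a sphere, might converge faster still. We do not know whether isotropy can be removed in higher rank. On general networks, Theorems \ref{thm1} and \ref{thm2} leave open the accuracies below their additive terms. Finally, our constants depend on the dimension of the manifold, and it would be useful to know how they behave for large covariance matrices.

\section*{Appendix A: Probabilistic estimates}

We use three standard inequalities, for variables with values in a Euclidean space of fixed dimension.

First, let $F$ be a function of independent variables $\omega_0,\dots,\omega_N$ with $\EE[F\mid\omega_0]=0$. For $q\ge2$,
\begin{equation}\label{rio}
\norm F_q^2\le Cq\sum_{j=1}^N\norm{F-F^j}_q^2.
\end{equation}
Indeed, the increments $D_j$ of the Doob martingale of $F$ are conditional expectations of $F-F^j$. Real martingale increments satisfy $\norm{\sum D_j}_q^2\le(q-1)\sum\norm{D_j}_q^2$ \cite{rio}, and we apply this to each coordinate. The case $q=2$ is the Efron--Stein inequality, up to its constant.

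Second, Burkholder's inequality \cite{burk} gives $\EE\abs{\sum D_j}^4\le C\,\EE(\sum\abs{D_j}^2)^2$.

Third, a square integrable function $F$ of a Poisson process $\Pi$ with intensity $\lambda$ satisfies the Poincar\'e inequality \cite{lp}
$$\operatorname{Var}F\le\int\EE\abs{F(\Pi\cup\{x\})-F(\Pi)}^2\,\lambda(dx).$$

\begin{proof}[Proof of Lemma \ref{grid}]
(a) We use Nash's method, which was applied to the averaging process in \cite{qs}. Let $\mathcal D(f)$ be the sum of $(f_k-f_l)^2$ over the edges $\{k,l\}$. With counting norms, the Nash inequality on a box \cite{dsc}, and hence on a torus, is
$$\abs f_2^{2+4/D}\le C\bigl(\mathcal D(f)+\ell^{-2}\abs f_2^2\bigr)\abs f_1^{4/D}.$$
The elementary averaging matrices are symmetric. The row $p(\tau)=P_{t-\tau,t}(i,\cdot)$ is therefore itself an averaging process, started from a unit mass at $i$.

Let $Z=\sum_kp_k^q$ and $f=p^{q/2}$. Averaging two entries $a,b$ decreases $Z$ by at least $\frac12(a^{q/2}-b^{q/2})^2$. Since $\sum p_k=1$, Jensen's inequality gives $\abs f_1\le Z^{(q-2)/(2q-2)}$. Thus
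$$\mathcal D(f)\ge cZ^{1+\alpha}-\ell^{-2}Z,\qquad\alpha=\frac2{D(q-1)}.$$
By Jensen's inequality again, $z=(\EE Z)^\alpha$ satisfies $z'\le-\frac\alpha2z(cz-\ell^{-2})$. Hence $z(\tau)\le C(\ell^{-2}+q/\tau)$. As also $z\le1$, we obtain $z(\tau)\le CqN_\tau^{-2/D}$, which is (a).

(b) An averaging matrix is the transition matrix of a walker who crosses the ringing edge with probability $1/2$. This gives the first assertion. Each coordinate of the walk is the image of a rate $1$ simple random walk $S$ on $\mathbb Z$ under a $1$-Lipschitz folding or quotient map. For $\abs\lambda\le1$ we have $\EE e^{\lambda S_t}=e^{t(\cosh\lambda-1)}\le e^{t\lambda^2}$. Apply Doob's maximal inequality with $\lambda=\pm(1+t)^{-1/2}$.

(c) By (b), half of the mass of $\EE P_{0,t}(i,\cdot)$ lies on at most $CN_t$ nodes. The claim follows from the Cauchy--Schwarz and Jensen inequalities.
\end{proof}

\section*{Appendix B: Geometric background}

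On a Hadamard manifold, the distance is jointly convex, the distance to a closed convex set is convex, and $\exp_z^{-1}$ is $1$-Lipschitz \cite{bh}. The Karcher mean $\mu$ of a bounded random point $W$ satisfies $\EE\exp_\mu^{-1}W=0$. If the curvature is at least $-\kappa$, the Hessian of $d(\cdot,z)$ at distance $r$ from $z$ is at most $\sqrt\kappa\coth(\sqrt\kappa r)$.

Property (G2) says that $\MM$ has finite Nagata dimension. Lang and Schlichenmaier \cite{ls} proved this for every homogeneous Hadamard manifold, and hence for every symmetric space of noncompact type.

Property (G1) rests on the next lemma, which also shows that $G_o$ fixes no nonzero tangent vector at $o$.

\begin{lem}\label{orbit}
There is $a\in(0,1)$ such that, whenever $\abs x\ge1/a$, the orbit $G_ox$ contains at least $e^{a\abs x}$ points with mutual distances greater than $a\abs x$.
\end{lem}

\begin{proof}
We use the standard structure theory \cite{helgason}. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition at $o$, with involution $\vartheta$, and let $\mathfrak a\subset\mathfrak p$ be maximal abelian. We may assume that $x=\exp(H)o$ with $H\in\mathfrak a$. The roots span the dual of $\mathfrak a$. For some root $\alpha$, the component $H_1$ of $H$ orthogonal to $\ker\alpha$ therefore has norm at least $c\abs x$.

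Fix a nonzero $E$ in the root space of $\alpha$. The elements $E$, $\vartheta E$ and $H_1$ span a copy of $\mathfrak{sl}_2(\RR)$. The orbit of $o$ under the corresponding group is a totally geodesic hyperbolic plane, whose curvature takes one of finitely many values. It contains $x_1=\exp(H_1)o$, and its rotations about $o$ are induced by the elements $\exp(\tau(E+\vartheta E))$ of $G_o$.

The isometry $\exp(H-H_1)$ commutes with these rotations and sends $x_1$ to $x$. Hence $G_ox$ contains an isometric copy of a hyperbolic circle of radius $\abs{x_1}\ge c\abs x$. For a diagonal covariance matrix, one may take the circle obtained by rotating the plane of the two extreme eigenvectors.

In curvature $-1$, two points of a circle of radius $r$ that subtend an angle $\psi$ are at a distance $d$ with $\sinh(d/2)=\sinh r\,\sin(\psi/2)$. For large $r$, the circle thus contains at least $e^{r/2}$ points with mutual distances at least $r/2$. Choosing $a$ small enough proves the lemma.
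\end{proof}

To deduce (G1), let $U\subset\{\abs x\ge r\}$ have diameter at most $ar$, and let $\abs x\ge r\ge1/a$. Apply one uniformly distributed element of $G_o$ to all the points given by Lemma \ref{orbit}. Each image is uniform on $G_ox$, and at most one image lies in $U$. The uniform measure on the orbit therefore gives $U$ mass at most $e^{-ar}$. Orbits with $\abs x<r$ miss $U$, and every isotropic law is a mixture of uniform measures on orbits.

\end{document}
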